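# The Price of One Gradient per Visit in Bias-Corrected Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyncBC (Gao, Takezawa and Stich, 2025) corrects client bias by having each sampled client evaluate its gradient at two points. We study what is lost when a client evaluates only one. We consider $n$ clients with exact gradients, an $L$-smooth nonconvex average with initial gap $F_0$, Hessian dissimilarity $\delta\le L$, and unrestricted dimension. We prove a lower bound for all randomized one-point methods and for every order of client arrivals, even one known in advance. Under uniform sampling it shows that an $\varepsilon$-stationary point costs $\Omega(n+(L+\sqrt{nL\delta})F_0/\varepsilon^2)$ client visits. We match this when $\delta\le L/\log^3 n$ and delays are at most $\sqrt{n\delta/L}$. Two-point methods pay only $\widetilde{\mathcal O}(\delta\sqrt n)$ in place of $\sqrt{nL\delta}$. For an arbitrary known order without delays, the lower bound is sharp up to one logarithm when $\delta/L$ is below a small constant and the server also receives $\Theta(1+\delta F_0/\varepsilon^2)$ approximate global gradients.

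## 1 INTRODUCTION

In federated and asynchronous training, the server has little control over which client works next. The clients also hold different data, so their gradients are biased estimates of the global gradient. Without a correction, convergence guarantees depend on the size of this bias (Koloskova et al., 2022).

Gao et al. (2025) remove this dependence with AsyncBC, an asynchronous form of SARAH (Nguyen et al., 2017). A sampled client receives two points and returns the difference of its gradients there. Under Hessian dissimilarity $\delta$, the bias is a $\delta$-Lipschitz function of the point, so it nearly cancels.

Each such job costs two downloads and two gradient evaluations. The alternative, used by SAG/SAGA-type corrections (Reddi et al., 2016; Wang et al., 2024), is to evaluate one gradient and compare it with one stored from an earlier visit. Could a sufficiently clever method of this kind achieve everything that two-point jobs achieve? We show that it cannot. The loss is polynomial, and it is governed by how soon clients return.

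### 1.1 Contribution

Throughout, gradients are exact, $\delta\le L$, and the dimension is unrestricted.

- We define the *return capacity* of a sequence of clients and prove that it limits every randomized one-point method (Theorem 1).
- We deduce that the $n$-independent $T^{-1/2}$ rate of AsyncBC is out of reach for one-point methods. Their best $n$-independent rate under uniform sampling is $T^{-1/3}$ (Corollary 1).
- For finite $n$ and uniform sampling, we show that a term $\sqrt{nL\delta}\,F_0/\varepsilon^2$ is necessary (Corollary 2). It is attained when $\delta\le L/\log^3n$ and delays are small (Theorem 2).
- For every known schedule without delays, we show that the capacity is the right quantity up to one logarithm, provided the server has a suitable budget of approximate global gradients (Theorem 3).

Table 1: Number $T$ of jobs after the initial pass over the clients, under uniform sampling, without delays and with $\delta\le L$.

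| Result | Points per job | Bound |
|---|---|---|
| AsyncBC | 2 | $T=\mathcal O(L^2F_0^2/\varepsilon^4)$ |
| Corollary 1 (worst case over $n$) | 1 | $T=\Theta(LF_0/\varepsilon^2+L\delta^2F_0^3/\varepsilon^6)$ |
| SAGA (Reddi et al., 2016) | 1 | $T=\mathcal O(n^{2/3}LF_0/\varepsilon^2)$ |
| Corollary 2 | 1 | $n+T=\Omega((L+\sqrt{nL\delta})F_0/\varepsilon^2)$ |
| Theorem 2 | 1 | $T=\mathcal O((L+\sqrt{nL\delta}+\delta\sqrt n\log^{3/2}n)F_0/\varepsilon^2)$ |
| Theorem 2 | 2 | $T=\mathcal O((L+\delta\sqrt n\log^{3/2}n)F_0/\varepsilon^2)$ |

### 1.2 Related Work

**Bias Correction.** With several evaluations per contact, a $\delta\sqrt n$ dependence is known for PAGE (Tyurin et al., 2022) and for randomly sampled clients (Jiang et al., 2025). Jiang et al. (2026) obtain an $\mathcal O(1/T)$ rate with delayed two-point jobs. We include our two-point bound only for comparison within one model.

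**Lower Bounds.** Peng et al. (2026) prove the bound $\Omega(n+\sqrt nL_{\max}F_0/\varepsilon^2)$ for individually smooth sums. Their algorithms choose the component, so they can emulate a two-point job. No bound in that model can therefore separate one point from two. The bounds of Arjevani et al. (2023) also hold for any number of points per sample. The exponents $\varepsilon^{-6}$ and $\varepsilon^{-4}$ appear in Fazla et al. (2026) for unbounded variance, without and with mean-squared smoothness. Here every client is smooth, and the gap comes from the second evaluation alone.

**Techniques.** We build on the zero-chains of Carmon et al. (2020). Dense hidden directions with an information bound for each stage are used by Peng et al. (2026). Our methods borrow normalized steps from Fang et al. (2018), nested reference points from Zhou et al. (2020), and random signs with residual feedback from zeroth-order optimization (Flaxman et al., 2005; Zhang et al., 2022).

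## 2 PROBLEM FORMULATION

We seek an *$\varepsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|\le\varepsilon$, of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,\quad n\ge2 .$$

**Assumption 1.** *$\nabla f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le F_0$.*

**Assumption 2.** *Each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz, where $0<\delta\le L$.*

These are the assumptions of Gao et al. (2025), restricted to $\delta\le L$. We write $\mathcal K=LF_0/\varepsilon^2$ and assume that it exceeds a large absolute constant. The letters $c,C$ denote positive absolute constants, and $\log$ has base two.

**Definition 1** (Protocol). *The server first receives $\nabla f_i(x_0)$ for all $i$. It then issues jobs $t=1,\dots,T$ to the clients $i_1,\dots,i_T$, and finally outputs a point. This* schedule *is fixed, or random and independent of the functions and of the server's choices. In a* one-point method*, job $t$ returns $\nabla f_{i_t}$ at one point chosen by the server. In a* two-point method *it returns the gradient at two such points. The answer arrives before job $t+1+\tau_{\max}$ is issued.*

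The server may use randomness and unlimited memory and computation. A method *succeeds* if, on every instance in every dimension, its output is $\varepsilon$-stationary with probability at least $1/2$. Our lower bounds grant the server $\tau_{\max}=0$ and the whole schedule in advance.

We also allow an optional resource, which is absent unless mentioned.

**Definition 2.** *A* reference gradient *at a point $x$ of the server's choice is any vector within $\varepsilon/30$ of $\nabla f(x)$. We write $S$ for the number that the server may request.*

## 3 A LOWER BOUND FOR EVERY SCHEDULE

Suppose that the server takes $g$ steps of length $\varepsilon/L$ between two visits of a client. The client's bias may then change by $\varepsilon g\delta/L$. If this change acts like noise, the new visit is worth about $1/(1+(g\delta/L)^2)$ of an accurate gradient. The next definition counts how many steps a schedule can pay for.

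**Definition 3** (Return capacity). *A* profile *is a nondecreasing function $A:\mathbb R\to[0,\infty)$ with $A(0)=0$. Put $\omega_A=1/(1+A^2)$.*

*Let $t^-$ be the previous job of client $i_t$, with $t^-=0$ if there is none. For a partition of $\{1,\dots,T\}$ into consecutive blocks $1,2,\dots$, let $k(t)$ be the block of $t$, with $k(0)=0$. The* gap *of job $t$ is $g_t=k(t)-k(t^-)$. The partition is* valid *if*
$$\sum_{t:\,k(t)=k}\omega_A(g_t)\ge1\qquad\text{for every block }k .$$
*The capacity $\mathrm{Cap}_A$ is the largest number of blocks in a valid partition, or $0$ if there is none.*

A profile is *admissible* if
$$\sum_{j\ge0:\ 2^j\le\mathcal K}\big(2^{-j}A(2^j)\big)^{2/3}\le(\delta/L)^{2/3}.\tag{1}$$
The natural profile $A^\circ(g)=\max\{g,0\}\,\delta/L$ misses (1) by a logarithm. We write $\mathrm{Cap}^\circ$ for its capacity. For particular schedules, other profiles avoid this loss.

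**Theorem 1.** *There is an absolute constant $c_*>0$ with the following property. Fix $T$, $S$ and an admissible profile $A$. There is a distribution over instances satisfying Assumptions 1 and 2, together with their reference gradients, such that for every schedule with*
$$\mathrm{Cap}_A+S+1\le c_*\,LF_0/\varepsilon^2,$$
*every one-point method outputs an $\varepsilon$-stationary point with probability at most $1/4$. The distribution depends on neither the schedule nor the method.*

The proof is in Appendix A. In a standard zero-chain, $g$ links move the iterate by only $\sqrt g$ link lengths, so client biases change too slowly. A straight path does not help either, because the server could measure a bias in advance at the place where it will be needed. Our chain drags the iterate along a path that is fast and also unpredictable at many scales. Each completed piece of the path switches on a new bias for every client.

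### 3.1 Consequences for Random Sampling

The guarantee of AsyncBC does not depend on $n$. For $\delta\le L$ and without delays, it gives $T=\mathcal O(L^2F_0^2/\varepsilon^4)$.

**Corollary 1.** *Given Assumptions 1 and 2, independent uniform sampling and $\tau_{\max}=0$, the smallest $T$ with which one-point methods can succeed for every $n$ is*
$$\Theta\left(\frac{LF_0}{\varepsilon^2}+\frac{L\delta^2F_0^3}{\varepsilon^6}\right).$$

For finite $n$ we also allow a *resting period* $R$: client $i_t$ is uniform among the clients that received none of the previous $R$ jobs. The case $R=0$ is the sampling rule of AsyncBC.

**Corollary 2.** *Given Assumptions 1 and 2 and a resting period $0\le R\le n/2$, every successful one-point method satisfies*
$$n+T\ge c\left(L+\sqrt{nL\delta}+(nRL\delta^2)^{1/3}\right)\frac{F_0}{\varepsilon^2}.$$

In particular, for $\delta=L$ and $R=\lfloor n/2\rfloor$, the factor $n^{2/3}$ familiar from SAGA is a barrier for all one-point methods.

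## 4 MATCHING METHODS

Put $\varepsilon_0=\varepsilon/30$, $\eta=\varepsilon_0/L$, $N=\lceil LF_0/\varepsilon_0^2\rceil$ and $P=\lceil L/\delta\rceil$. Our methods form estimates $m_k$ of $\nabla f(x_k)$ and take the steps
$$x_{k+1}=x_k-\eta\,m_k/\|m_k\|,\qquad 0/0:=0 .\tag{2}$$
They output a uniformly random one of $x_0,\dots,x_{N-1}$. We call the points $\bar x_u=x_{uP}$ *anchors*. For $u=\lfloor k/P\rfloor$ we have $\delta\|x_k-\bar x_u\|\le\varepsilon_0$.

### 4.1 Uniform Sampling

Under uniform sampling, some clients return early by chance. For $1\le b\le n/16$, the routine $\mathrm{Diff}(x,x',b)$ uses these returns. It sends $x'$ until $\lceil2\sqrt{nb}\rceil$ distinct clients have received it. It then sends $x$ until $b$ distinct clients among these have received it, and returns their average of $\nabla f_i(x)-\nabla f_i(x')$.

Let $J\ge0$ be the largest integer with $J4^J\le n/4$, and let $M=\min\{\lceil\sqrt{nP}\rceil,\lceil n/2\rceil\}$.

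---

**Algorithm 1**

Set $r_0=\nabla f(x_0)$ and let the *pool* contain all clients. For $k=0,\dots,N-1$, with $u=\lfloor k/P\rfloor$:

1. If $k=uP>0$, let $2^\nu$ be the largest power of two dividing $u$.
   - If $\nu\ge J$, send $\bar x_u$ until all clients have received it, and set $r_u=\nabla f(\bar x_u)$.
   - If $\nu<J$, set $r_u=r_{u-2^\nu}+\mathrm{Diff}(\bar x_u,\bar x_{u-2^\nu},J4^\nu)$.
   - Then send $\bar x_u$ anew until $M$ distinct clients have received it. They form the new pool.
2. Send $x_k$ until a pool client $i$ receives it. Set $m_k=r_u+\nabla f_i(x_k)-\nabla f_i(\bar x_u)$.
3. Take the step (2).

---

**Theorem 2.** *Given Assumptions 1 and 2 and independent uniform sampling, Algorithm 1 is a one-point method that succeeds within*
$$T=\mathcal O\left(\Big(L(1+\tau_{\max})+\sqrt{nL\delta}+\delta\sqrt n\log^{3/2}n\Big)\frac{F_0}{\varepsilon^2}\right)$$
*jobs. It needs no advance knowledge of the schedule. With two-point jobs, the same bound holds without the term $\sqrt{nL\delta}$.*

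Hence, if $\delta\le L/\log^3n$ and $\tau_{\max}\le\sqrt{n\delta/L}$, the optimal number $n+T$ of visits for one-point methods is
$$\Theta\big(n+(L+\sqrt{nL\delta})F_0/\varepsilon^2\big).$$
At $\delta=L/\sqrt n$, without delays and for small $\varepsilon$, the second evaluation saves a factor $n^{1/4}$ up to logarithms.

### 4.2 Arbitrary Schedules

An arbitrary schedule may leave out some clients altogether. To isolate the effect of the second evaluation, we supply a reference gradient $r_u$ at each anchor. A two-point method then needs just one job per step, whatever the schedule.

Our one-point method uses block $k$ of a suitable partition to form $m_k$, starting from $m_0=\nabla f(x_0)$. Let $u=\lfloor k/P\rfloor$. For each job $t$ in the block it draws a fair sign $\sigma_t$ and records
$$b_t=\begin{cases}\nabla f_{i_t}(x_k)-m_{k-1},&\sigma_t=1,\\ \nabla f_{i_t}(\bar x_u)-r_u,&\sigma_t=-1.\end{cases}$$
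If $t^-=0$, we read $b_{t^-}$ as $\nabla f_{i_t}(x_0)-\nabla f(x_0)$. The update is
$$m_k=m_{k-1}+\sum_{t:\,k(t)=k}2\lambda_t\sigma_t(b_t-b_{t^-}),\tag{3}$$
where the weights $\lambda_t$ are proportional to $\omega_{A^\circ}(g_t)$ and sum to one over the block.

**Theorem 3.** *Given Assumptions 1 and 2, let $\tau_{\max}=0$, let the schedule be fixed and known, and let $C(1+\delta F_0/\varepsilon^2)\le S\le c\mathcal K$.*

1. *If $\mathrm{Cap}^\circ\ge C\mathcal K$, the one-point method (2)–(3) succeeds.*
2. *If $\mathrm{Cap}^\circ+1\le c\mathcal K/\log\mathcal K$, no one-point method succeeds.*

## 5 CONCLUSION AND OUTLOOKS

The second gradient evaluation of AsyncBC cannot be replaced by memory without a polynomial loss. Under uniform sampling, one-point methods pay the geometric mean $\sqrt{L\delta}$ where two-point methods pay $\delta$.

Some gaps remain. For $\delta$ within a factor $\log^3n$ of $L$, our bounds for uniform sampling differ by up to $\log^{3/2}n$. We give no method without reference gradients that matches the resting-period term. Our instances also have very large dimension, and the low-dimensional case is not addressed.

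## A ANALYSIS OF THE LOWER BOUND

We work in normalized units with an integer $1\le K\le\mathcal K/4$, and rescale in Section A.5.

### A.1 The Hidden Path

For $j\ge0$ with $2^j\le K$, put
$$a_j=\min\{A(2^{j+2}),\sqrt n\},\qquad s_j=\Big(\frac{L\,A(2^{j+2})}{\delta\,2^{j+2}}\Big)^{1/3},\qquad\ell_j=2^js_j .$$
By (1), $\sum_js_j^2\le1$. Also $a_j\le4(\delta/L)s_j^2\ell_j$.

Among the indices with $a_j\ge8$, keep the smallest one for each value of $\lfloor\log a_j\rfloor$. Call the resulting set $\mathcal J$. Then
$$\sum_{j\in\mathcal J}\frac{a_j}{\ell_j}\le\frac{4\delta}L,\qquad\sum_{j\in\mathcal J}a_j\le4\sqrt n,\qquad2\le\ell_j\le2^j\quad(j\in\mathcal J).\tag{4}$$

**Fact 1.** *If an integer $g\le K$ satisfies $\min\{A(g),\sqrt n\}\ge8$, then some $j\in\mathcal J$ has $2^{j+1}\le g$ and $a_j\ge\frac12\min\{A(g),\sqrt n\}$.*

*Proof.* Since $A(1)\le1$, we have $g\ge2$. Choose $j'$ with $2^{j'+1}\le g<2^{j'+2}$. Then $a_{j'}\ge\min\{A(g),\sqrt n\}$, and the kept index $j\le j'$ with $\lfloor\log a_j\rfloor=\lfloor\log a_{j'}\rfloor$ works. ∎

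A *segment* is a pair $(j,\nu)$ with $j\in\mathcal J$ and $1\le\nu\le\lceil K/2^j\rceil$. The variable is $w=(y,u,v)$, where

- $y\in\mathbb R^D$;
- $u=(u_1,\dots,u_K)$ with $u_k\in\mathbb R^{D'}$;
- $v$ consists of a scalar $p$ and one block $v_{j,\nu}\in\mathbb R^{D'}$ for each segment.

We choose $D'$ large first, and then $D$ large. Draw independent unit vectors $\theta_k\in\mathbb R^D$ and $e_k,\xi_{j,\nu}\in\mathbb R^{D'}$, each a normalized vector of fair signs.

For such a vector $e$ in dimension $D$ and a fixed $z$, the inequality $\|z-e\|\le1/2$ forces $\langle e,z/\|z\|\rangle\ge\sqrt3/2$. Hoeffding's inequality gives
$$\mathbb P(\|z-e\|\le1/2)\le\exp(-3D/8),\tag{5}$$
and likewise in dimension $D'$.

Define a vector $\Delta_k$ in the $v$-space as follows. Its $p$-coordinate is $1$. For each $j\in\mathcal J$, its block $(j,\nu)$ with $\nu=\lceil k/2^j\rceil$ is $s_j\xi_{j,\nu}$. All other blocks vanish. The path is $\gamma_k=\Delta_1+\dots+\Delta_k$, with $\gamma_0=0$. Note that $\|\Delta_k\|\le\sqrt2$ and that distinct path points are at distance at least $1$.

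### A.2 The Chain

We use four nonnegative radial functions. Their first two derivatives are bounded independently of the dimension.

- $\Psi(z)=\cos^2(\pi\min\{\|z\|,1/2\})$. It has a Lipschitz gradient and $\|\nabla\Psi\|^2=4\pi^2\Psi(1-\Psi)$. Moreover, $\Psi(z)\ge1/2$ exactly when $\|z\|\le1/4$.
- $\beta$ is smooth with values in $[0,1]$. It equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/2$.
- $\Phi$ is smooth, nonincreasing in $\|z\|$ and constant near $0$. Its radial slope is at most $-4$ on $[1/4,4]$, and it vanishes for $\|z\|\ge5$.
- $W$ is smooth and nondecreasing in $\|z\|$. It vanishes for $\|z\|\le2$ and has radial slope $2$ for $\|z\|\ge3$.

Let $e$ be a unit vector, and let $\partial$ denote the derivative at $z\ne e$ in the direction $(z-e)/\|z-e\|$. Then $\partial W(z)\ge0$, $\partial\Phi(z-e)\le0$ and $\partial\Psi(z-e)=-\|\nabla\Psi(z-e)\|$. Furthermore,
$$\partial\big[W(z)-\mu\Phi(z-e)\big]\ge1\qquad\text{if }\|z-e\|\ge\tfrac14\text{ and }\mu\ge\tfrac14 .\tag{6}$$
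Indeed, if $\|z\|\le3$, then $\|z-e\|\le4$ and the $\Phi$-term suffices. Otherwise $\partial W\ge2(\|z\|-1)/(\|z\|+1)\ge1$.

Write $\psi_k=\Psi(u_k-e_k)$ for $1\le k\le K$, with $\psi_0=1$ and $\psi_{K+1}=0$. Put
$$\Gamma=\sum_{k=1}^K\psi_k\Delta_k,\qquad U=\sum_{k=1}^K\psi_k(1-\psi_k),\qquad H=\sqrt{1+\|v-\Gamma\|^2+U^2}.$$
Let $C_0=2\Phi(0)\sup\|\nabla\beta\|$, $\Lambda_1=9(C_0+1)$ and $\Lambda_2=2\Lambda_1+1$. Define
$$\begin{aligned}G(w)={}&W(y)+\Lambda_1H+\sum_{k=1}^K\big[W(u_k)-\Lambda_2\psi_k-\psi_{k+1}\Phi(u_k-e_k)\big]\\&-\sum_{k=1}^K\psi_{k-1}\,\beta(v-\gamma_{k-1})\big[\Phi(y-\theta_k)+\Psi(y-\theta_k)\Phi(u_k-e_k)\big].\end{aligned}\tag{7}$$
The starting point $w_0$ has $p=-1$ and all other coordinates zero.

In words, solving link $k-1$ pulls $v$ to $\gamma_{k-1}$. There $\theta_k$ becomes visible. Moving $y$ to $\theta_k$ reveals $e_k$, which solves link $k$.

**Lemma 1.** *$\nabla G$ is $C$-Lipschitz, $G(w_0)-\inf G\le CK$, and $\|\nabla G(w)\|\ge1$ whenever $\psi_K<1/2$.*

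*Proof.* The bound on $G(w_0)-\inf G$ follows from $G(w_0)=\sqrt2\Lambda_1$ and $G\ge-CK$.

*Smoothness.* The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. Each $u_k$ occurs in at most two terms of the first sum in (7). At most one term of the second sum is active at any point. Only $H$ remains.

Write $H=\sqrt{1+\|\Xi\|^2}$ with $\Xi=(v-\Gamma,U)$. Then
$$\nabla^2H=\frac1H\,\Xi'^{\top}\Big(I-\frac{\Xi\Xi^\top}{H^2}\Big)\Xi'+\Big\langle\frac\Xi H,\Xi''\Big\rangle .$$
The last term is block diagonal in the $u_k$, with bounded blocks. Since $\|\partial\Xi/\partial\psi_k\|^2\le3$,
$$\|\Xi'\|^2\le1+3\sum_k\|\nabla\psi_k\|^2=1+12\pi^2U\le120H .$$
So the first term is bounded as well.

*Gradient bound.* Suppose that $\|\nabla G(w)\|<1$ and $\psi_K<1/2$. Regarding the $\psi_k$ as free variables in (7), we have $\partial G/\partial\psi_k\le\sqrt3\Lambda_1-\Lambda_2\le-1$. The derivative of $G$ in $u_k$, in the direction away from $e_k$, is therefore at least
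$$\|\nabla\psi_k\|+\partial\big[W(u_k)-\mu_k\Phi(u_k-e_k)\big],\qquad\mu_k=\psi_{k+1}+\psi_{k-1}\beta(v-\gamma_{k-1})\Psi(y-\theta_k).$$
This has two consequences. First, $\|\nabla_{u_k}G\|\ge\|\nabla\psi_k\|$ for all $k$, so $4\pi^2U<1$. Second, by (6),
$$\psi_k<1/2\quad\Longrightarrow\quad\mu_k<1/4 .\tag{8}$$

Let $k$ be the first index with $\psi_k<1/2$. By (8), $\psi_l<1/2$ for all $l\ge k$. Since $\min\{\psi,1-\psi\}\le2\psi(1-\psi)$, we obtain $\|\Gamma-\gamma_{k-1}\|\le2\sqrt2\,U<1/8$.

If $\|v-\Gamma\|\ge1/8$, then $\|v-\Gamma\|/H\ge1/9$, and $\|\nabla_vG\|\ge\Lambda_1/9-C_0=1$. This is excluded, so $\|v-\gamma_{k-1}\|<1/4$.

Thus only term $k$ of the second sum is active, with $\beta=1$ and $\psi_{k-1}\ge1/2$. Applying (6) to $y$ gives $\|y-\theta_k\|<1/4$, so $\Psi(y-\theta_k)\ge1/2$. Then $\mu_k\ge1/4$, which contradicts (8). ∎

### A.3 The Client Biases

For each segment define
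$$\chi_{j,\nu}(v)=\beta\Big(\frac{p/2^j-\nu}4\Big)\,\beta\Big(\frac{v_{j,\nu}}{\ell_j}-\xi_{j,\nu}\Big).$$
Let $\rho(y)=\beta(y/24)\,y$, which equals $y$ for $\|y\|\le6$. For each client and segment draw an independent pair $\zeta_{i,j,\nu}=(z_{i,j,\nu},z'_{i,j,\nu})$. Here $z\sim\mathcal N(0,I/D)$ lies in the $y$-space, and $z'\sim\mathcal N(0,I/\sqrt D)$ is independent of it and lies in the $(u,v)$-space. Client $i$ holds $G+Z_i$, where
$$Z_i(w)=\kappa\sum_{(j,\nu)}a_j\,\chi_{j,\nu}(v)\Big[\ell_j\big\langle z_{i,j,\nu},\rho(y/\ell_j)\big\rangle+\big\langle z'_{i,j,\nu},\tanh(u,v)\big\rangle\Big]$$
and $\tanh$ acts coordinatewise. Put $\bar Z=\frac1n\sum_iZ_i$.

**Lemma 2.** *For a small absolute constant $\kappa>0$ and all large $D$, the following event $\mathcal E$ has probability at least $1/2$: every $\nabla Z_i$ is $\delta/(2L)$-Lipschitz, $\sup\|\nabla\bar Z\|\le1/60$, and $\sup|\bar Z|\le K$.*

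*Proof.* The number of pairs and the dimension of $z'$ do not depend on $D$. So, with probability tending to one as $D\to\infty$, all indices satisfy
$$\|z_{i,j,\nu}\|\le2,\qquad\Big\|\frac1n\sum_iz_{i,j,\nu}\Big\|\le\frac2{\sqrt n},\qquad\|z'_{i,j,\nu}\|\le D^{-1/8}.$$
The $z'$-terms and their first two derivatives then tend to zero uniformly.

For each $j$, at most four segments are active at any point. Since $\ell_j\le2^j$, the derivative of order $r\in\{0,1,2\}$ of $\ell_j\chi_{j,\nu}(v)\rho(y/\ell_j)$ is bounded by $C\ell_j^{1-r}$. By (4), the $z$-terms contribute at most $C\kappa\delta/L$ to $\|\nabla^2Z_i\|$, at most $C\kappa$ to $\|\nabla\bar Z\|$, and at most $C\kappa K$ to $|\bar Z|$. Choose $\kappa$ small. ∎

Reference requests are answered with $\nabla G$. Near $w_0$, all $Z_i$ vanish and $G$ involves no random vector. The initial pass therefore reveals nothing.

### A.4 The Cost of a Stage

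Fix the schedule and the method. We do not condition on $\mathcal E$ in this subsection. A *query* is a job, a reference request, or the output.

We define an auxiliary game with stages $1,\dots,K$. Stage $k$ ends with, and includes, its first query satisfying $\|y-\theta_k\|\le1/2$. The game stops at the output or at the end of stage $K$.

A segment $(j,\nu)$ is *open* in stage $k$ if $(\nu-1)2^j<k-1$, and *closed* otherwise. Equivalently, it is open if $\xi_{j,\nu}$ occurs in $\Delta_1,\dots,\Delta_{k-1}$. During stage $k$, answers are computed with $\psi_l$ replaced by $0$ for all $l\ge k$, and with the closed segments removed from the $Z_i$.

A query in stage $k$ is *lucky* if $\|u_l-e_l\|\le1/2$ for some $l\ge k$, or if $\|v_{j,\nu}/\ell_j-\xi_{j,\nu}\|\le1/2$ for some closed segment. Queries that are not lucky receive their true answers.

The queries of stages $1,\dots,l$ do not depend on $e_l$, because $e_l$ first affects the last answer of stage $l$. Queries made while a segment is closed do not depend on its vector $\xi_{j,\nu}$. By (5) and a union bound, for $D'$ large,
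$$\mathbb P(\text{some query is lucky})\le1/16 .\tag{9}$$

Compute the gaps $g_t$ as in Definition 3, with stages in place of blocks. Give job $t$ the *weight* $\omega_A(g_t)+1/n$. Call a stage *light* if it ends, consists only of jobs, and has total weight below $c_0$.

**Lemma 3.** *For a small absolute constant $c_0\le1/65$ and all large $D$, each stage is light with probability at most $1/32$. The threshold on $D$ depends on neither the schedule nor the method.*

*Proof.* Condition on the method's randomness and on all hidden unit vectors except $\theta_k$. Generate each pair $\zeta_{i,j,\nu}$ only when it is first needed, that is, when client $i$ has a job while $(j,\nu)$ is open. Condition on the game up to the start of stage $k$. Then $\theta_k$ and the unused pairs are independent and have their original laws.

The gaps that the coming jobs would have in stage $k$ are now determined. Let $\mathcal T$ be the longest initial run of these jobs with total weight below $c_0$. A light stage must end within $\mathcal T$. Since $c_0\le1/65$, each $t\in\mathcal T$ has $\min\{A(g_t),\sqrt n\}\ge8$. In particular $g_t>0$, so the clients in $\mathcal T$ are distinct.

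*Each job has an unused pair.* For $t\in\mathcal T$, take $j=j_t$ from Fact 1 and put $\nu=\lfloor(k-1)/2^j\rfloor$. Since $k\ge g_t\ge2^{j+1}$, we have $\nu\ge1$ and
$$(\nu-1)2^j\ge k-2^{j+1}\ge k-g_t .$$
So $(j,\nu)$ is open now, but it was closed at all earlier jobs of client $i_t$. The pair $\zeta_t:=\zeta_{i_t,j,\nu}$ is therefore unused. Condition further on all pairs other than the $\zeta_t$, $t\in\mathcal T$.

*This pair masks $\theta_k$.* Unless it ends the stage, job $t$ at the point $w$ returns
$$F_t(w)+h(w,\theta_k)+M_t(w)\zeta_t,\qquad h=-\nabla\big[\psi_{k-1}\beta(v-\gamma_{k-1})\Phi(y-\theta_k)\big].$$
The vector $F_t(w)$ and the matrix $M_t(w)$ depend only on $w$ and on what we have conditioned on.

Suppose that $h\ne0$. Then $\|v-\gamma_{k-1}\|<1/2$, $\|y\|<6$ and $\|u_{k-1}\|\le3/2$. Block $(j,\nu)$ of $\gamma_{k-1}$ equals $\ell_j\xi_{j,\nu}$, because $\nu2^j\le k-1$. We also have $\ell_j\ge2$ and $|p/2^j-\nu|<1$. Hence $\chi_{j,\nu}=1$ near $w$, and
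$$M_t(w)=\kappa a_j\,\mathrm{diag}\big(I_D,\tanh'(u,v)\big).$$

Thus $h=M_t(w)\,d_t(w,\theta_k)$ for a vector $d_t$, which we take to be zero when $h=0$. The $y$-part of $d_t$ has norm at most $C/a_j$. Outside the $y$-space, $h$ is bounded and supported on $u_{k-1}$ and $v$, whose coordinates are at most $2K+1$ in absolute value. The rest of $d_t$ therefore has norm at most $C\cosh^2(2K+1)$.

*Information bound.* Consider two experiments, each stopped after $\mathcal T$ or at the first query that is not a job. At job $t$ a vector $Y_t$ is observed, and the method is given $F_t(w_t)+M_t(w_t)Y_t$.

- Under $\mathbb P_1$, we set $Y_t=\zeta_t+d_t(w_t,\theta_k)$.
- Under $\mathbb P_0$, we set $Y_t=\zeta_t$.

Let $E$ be the event that some job has $\|y-\theta_k\|\le1/2$. The first experiment produces the same queries as the game, up to and including the first such job. So the stage is light with probability at most $\mathbb P_1(E)$. Under $\mathbb P_0$ the queries are independent of $\theta_k$, so $\mathbb P_0(E)\le T\exp(-3D/8)$ by (5).

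Apply the chain rule for relative entropy to $\theta_k$ and the observations. Each observation contributes the divergence between two Gaussians with the same covariance. Fact 1 gives $a_{j_t}^{-2}\le8(\omega_A(g_t)+1/n)$, so
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_{t\in\mathcal T}\Big(\frac{CD}{a_{j_t}^2}+C\sqrt D\cosh^4(2K+1)\Big)\le Cc_0D+CT\sqrt D\cosh^4(2K+1).$$
By data processing for the indicator of $E$,
$$\mathbb P_1(E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ln2}{3D/8-\ln T}.$$
This is at most $1/32$ for small $c_0$ and large $D$. ∎

### A.5 Proof of Theorem 1

*Scaling.* By Lemmas 1 and 2, there is an absolute constant $C_1\ge1$ such that, on $\mathcal E$, the function $G+\bar Z$ is $C_1$-smooth and has initial gap at most $C_1K$. Set $K=\lfloor\mathcal K/(4C_1^2)\rfloor$, $\lambda=2C_1\varepsilon/L$ and
$$f_i(x)=2\varepsilon\lambda\,(G+Z_i)\big(w_0+(x-x_0)/\lambda\big).$$
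On $\mathcal E$, Assumptions 1 and 2 hold, and $2\varepsilon\nabla G$ is within $\varepsilon/30$ of $\nabla f$. Moreover, $\|\nabla f\|>\varepsilon$ wherever $\psi_K<1/2$.

Let $Q=\lceil3/c_0\rceil$. For small $c_*$, the hypothesis of the theorem gives $S+1\le K/4$ and $\mathrm{Cap}_A+1\le K/(4Q)$.

*If all $K$ stages end, at least $K/2$ of them are light.* Suppose not. At most $S+1$ stages contain a query that is not a job, so at least $K/4$ stages have weight at least $c_0$. Merge consecutive stages into $\lfloor K/(4Q)\rfloor$ blocks, each containing at least $Q$ such stages. Append any remaining jobs to the last block.

A block with more than $n$ jobs contains some client twice, and the second job contributes $\omega_A(0)=1$. In any other block, the weights sum to at least $3$ and the terms $1/n$ sum to at most $1$. Merging does not increase gaps, so such a block has $\sum_t\omega_A(g_t)\ge2$. The partition is therefore valid, which contradicts the bound on $\mathrm{Cap}_A$.

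*Conclusion.* By Lemma 3 and Markov's inequality, all stages end with probability at most $1/16$. If they do not all end and no query is lucky, the real run agrees with the game and its output has $\psi_K=0$. Together with (9), the real output has $\psi_K\ge1/2$ with probability at most $1/8$. Conditioning the instance on $\mathcal E$ at most doubles this probability. ∎

## B ANALYSIS OF THE METHODS

**Lemma 4.** *Given Assumption 1, if $\mathbb E\|m_k-\nabla f(x_k)\|^2\le9\varepsilon_0^2$ for all $k<N$, then the output of (2) is $\varepsilon$-stationary with probability at least $3/4$.*

*Proof.* Smoothness gives
$$f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|m_k-\nabla f(x_k)\|+L\eta^2/2 .$$
Summing, the expected gradient norm at the output is at most $F_0/(\eta N)+6\varepsilon_0+\varepsilon_0/2\le\varepsilon/4$. Apply Markov's inequality. ∎

**Proof of Theorem 2.**

*Accuracy.* By symmetry, the $b$ clients used by $\mathrm{Diff}(x,x',b)$ form a uniformly random subset, given the past. The result is conditionally unbiased for $\nabla f(x)-\nabla f(x')$, with variance at most $\delta^2\|x-x'\|^2/b$.

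Since $\|\bar x_u-\bar x_{u-2^\nu}\|\le2^{\nu+1}\varepsilon_0/\delta$, each call has variance at most $4\varepsilon_0^2/J$. The exponent $\nu$ increases from $u$ to $u-2^\nu$, so at most $J$ calls connect $r_u$ to an exact gradient. Their errors are martingale differences. Hence $\mathbb E\|r_u-\nabla f(\bar x_u)\|^2\le4\varepsilon_0^2$. Step 2 adds an error of at most $\varepsilon_0$, whichever client is used. So Lemma 4 applies.

*Cost.* Collecting $M'\le\lceil n/2\rceil$ distinct clients takes at most $2M'$ jobs in expectation. With $M'=\lceil2\sqrt{nb}\rceil$, a call of Diff costs at most $2M'+bn/(M'-b)=\mathcal O(\sqrt{nb})$. Collecting all clients costs $\mathcal O(n\log n)$.

At most $N/(P2^\nu)$ positive anchor indices are divisible by $2^\nu$. Since $J\le\log n$ and $2^J\ge c\sqrt{n/\log n}$, all the $r_u$ together cost
$$\mathcal O\Big(\frac NP\Big[\sum_{\nu<J}2^{-\nu}\sqrt{nJ4^\nu}+2^{-J}n\log n\Big]\Big)=\mathcal O\Big(\frac{N\delta}L\sqrt n\log^{3/2}n\Big).$$
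The pools and Step 2 cost at most $2MN/P+Nn/M=\mathcal O(N+N\sqrt{n\delta/L})$.

Within a step, the choice of jobs depends on client identities and not on the answers. Delays are thus handled by issuing $\tau_{\max}$ ignored jobs per step. We stop at four times the bound on the expected cost, which loses at most $1/4$ in probability. Since $N=\mathcal O(\mathcal K)$, the bound follows. With two-point jobs, Step 2 takes one job and no pools are needed. ∎

**Proof of Theorem 3.** Merge the blocks of a partition in consecutive groups of $Q$, and append the leftover blocks to the last group. This turns each gap $g$ into a gap $g'\le\min\{g,\,g/Q+1\}$.

*Part 1.* For large $C$ we have $\mathrm{Cap}^\circ\ge404N$, and $S$ covers all anchors. Merging gives $N$ blocks, each with $\sum_t\omega_t\ge404$, where $\omega_t=\omega_{A^\circ}(g_t)$.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We show by induction that $\|m_k-\nabla f(x_k)\|_{L^2}\le3\varepsilon_0$. This is clear for $k=0$. For a job $t$ in block $k$, put $X_t=2\sigma_t(b_t-b_{t^-})$. Then
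$$\mathbb E[X_t\mid\text{past}]=\nabla f_{i_t}(x_k)-m_{k-1}-\nabla f_{i_t}(\bar x_u)+r_u ,$$
which is within $2\varepsilon_0$ of $\nabla f(x_k)-m_{k-1}$.

Each of $b_t$ and $b_{t^-}$ equals $\nabla f_{i_t}-\nabla f$ at its query point, up to an error. By the induction hypothesis and smoothness, this error has $L^2$-norm at most $4\varepsilon_0$. The two query points are at distance at most $(g_t+2(P-1))\eta$. Therefore
$$\mathbb E\|X_t\|^2\le4\varepsilon_0^2(g_t\delta/L+10)^2\le404\,\varepsilon_0^2/\omega_t .$$
The weights $\lambda_t$ are deterministic. So the martingale part of (3) has second moment at most
$$\sum_t\lambda_t^2\,\frac{404\,\varepsilon_0^2}{\omega_t}=\frac{404\,\varepsilon_0^2}{\sum_t\omega_t}\le\varepsilon_0^2 .$$
Adding the bias $2\varepsilon_0$ completes the induction, and Lemma 4 applies.

*Part 2.* Let $J'=1+\lfloor\log\mathcal K\rfloor$. The profile $A=A^\circ/J'^{3/2}$ is admissible. Merge an $A$-valid partition with $Q=3J'$. Then
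$$1+A^\circ(g')^2\le3+2A^\circ(g)^2/Q^2\le Q\,(1+A(g)^2),$$
so the merged partition is $A^\circ$-valid. Hence $\mathrm{Cap}_A+1\le3J'(\mathrm{Cap}^\circ+1)$, and Theorem 1 applies for small $c$. ∎

## C ANALYSIS OF RANDOM SCHEDULES

Put $q=L/\delta$ and $K_0=\lfloor c_*\mathcal K\rfloor$. Suppose that $\mathbb P(\mathrm{Cap}_A\ge K_0)\le1/8$ for some admissible $A$. By Theorem 1, every one-point method then has average success probability at most $3/8$, so none succeeds. Note also that, by merging, $\mathrm{Cap}_A\ge K_0$ gives a valid partition with exactly $K_0$ blocks.

**Proof of Corollary 1.** Take $n\ge4T^2$. With probability at least $7/8$ no client repeats, and then every job in block $k$ has gap $k$.

Let $A(g)=K_0/(16q)$ for $g\ge K_0/2$, and $A(g)=0$ otherwise. This profile is admissible because $8^{-2/3}/(1-2^{-2/3})<1$. Each valid block with index at least $K_0/2$ needs at least $1+K_0^2/(16q)^2$ jobs. Success therefore requires $T\ge\frac{K_0}2\big(1+K_0^2/(16q)^2\big)$.

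For the upper bound, let $m_k$ be $\nabla f(x_0)$ plus the average of $\nabla f_i(x_k)-\nabla f_i(x_0)$ over $\lceil(N/q)^2\rceil$ new jobs. Since $\|x_k-x_0\|\le N\eta$, its mean squared error is at most $\varepsilon_0^2$. Lemma 4 applies with $T\le N+N^3/q^2$. ∎

**Proof of Corollary 2.** Since $\mathrm{Cap}_A\le T$, success requires $T\ge K_0$. This gives the term $L$.

Put $B_*=\max\{\sqrt{n/q},(nR/q^2)^{1/3}\}$. It remains to show that $n+T\ge cB_*K_0$. We may assume $B_*\ge1$, which implies $B_*\le n/q$. It suffices to rule out $T=\lfloor c_1B_*K_0\rfloor$ for a small constant $c_1\le1/4$. We may also assume $T\ge n$, since otherwise the claim is immediate.

*The profile.* Let $B=T/K_0$ and $g_*=\max\{q,R/(4B)\}$. From $2R\le n\le T\le c_1nK_0/q$ we get $g_*\le K_0/4$. Define
$$A(g)=\frac{g_*}{32q}\Big(\frac g{g_*}\Big)^{3/4}\quad\text{for }g\ge g_*,\qquad A(g)=0\quad\text{otherwise}.$$
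This profile is admissible because $32^{-2/3}/(1-2^{-1/6})<1$.

*A bound for all partitions.* Consider a valid partition with $K_0$ blocks. Call a block *slow* if some run of consecutive blocks ending with it has average length above $2B$. Take the last slow block, remove its run, and repeat on the earlier blocks. This is the usual rising-sun argument. The runs are disjoint and cover all slow blocks, so fewer than $K_0/2$ blocks are slow.

Hence at least $K_0/4$ blocks are not slow and have index above $K_0/4$. In such a block, a job with $t^->0$ has $t-t^-\le2B(g_t+1)$, and a job with $t^-=0$ has $g_t>K_0/4$. Summing the validity condition over these blocks gives
$$\frac{K_0}4\le Y:=n\,\omega_A\Big(\frac{K_0}4\Big)+\sum_{t:\,t^->0}\omega_A\Big(\frac{t-t^-}{2B}-1\Big).$$
The variable $Y$ does not depend on the partition.

*Its expectation.* The event $\{t^->0,\ t-t^-=r\}$ has probability zero for $r\le R$, and at most $2/n$ otherwise. Put $r_*=4Bg_*$.

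For $r\ge r_*$ we have $r/(2B)-1\ge r/(4B)\ge g_*$. The corresponding summand is then at most $C(q/g_*)^2(r_*/r)^{3/2}$, and $\sum_{r\ge r_*}(r_*/r)^{3/2}\le3r_*$. Integers $r$ with $R<r<r_*$ exist only if $g_*=q$, and there are at most $r_*$ of them. So each job contributes at most $C(q/g_*)^2r_*/n$ to $\mathbb EY$.

The first term of $Y$ is at most $Cnq^2/(g_*K_0)$. Using $n\le T=BK_0$, we conclude that
$$\frac{\mathbb EY}{K_0}\le C\,\frac{B^2q^2}{ng_*}=C\min\Big\{\frac{B^2q}n,\frac{4B^3q^2}{nR}\Big\}\le Cc_1^2 ,$$
where the second entry is infinite if $R=0$. For small $c_1$, Markov's inequality gives $\mathbb P(\mathrm{Cap}_A\ge K_0)\le1/8$. ∎
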